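# When non-intersection is necessary for exact SDP relaxations of semi-infinite quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima (arXiv:2409.07213) proved that a finite or infinite family of non-intersecting quadratic constraints defines a rank-one-generated cone, and hence an exact semidefinite programming (SDP) relaxation. We turn their sufficient condition into a characterization for families that may depend on many continuous parameters. Suppose that a strong Slater condition holds, that the family has dimension at most $d$, and that each nontrivial constraint has at least $p$ eigenvalues of one sign, where $p>d+3+2\log_2\max\{d,1\}$. Then the cone is rank-one generated if and only if the constraints are non-intersecting once redundant ones are removed. No smoothness of the family is assumed. The statement fails for $d=p$, so the threshold is asymptotically optimal. For a constraint that contributes a piece of the boundary of the feasible region, we find the threshold exactly. We also show, for every family, that the rank-one-generated property can be decided separately on each connected component of the infeasible region.

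## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, $\mathbb S^n_+$ the positive semidefinite cone, and $\Gamma^n=\{xx^T:x\in\mathbb R^n\}$. For a closed cone $\mathbb C\subseteq\mathbb S^n$ and $Q,H\in\mathbb S^n$, put
$$\eta(\mathbb C,Q,H)=\inf\{\langle Q,X\rangle: X\in\mathbb C,\ \langle H,X\rangle=1\}.$$
A closed convex cone $\mathbb J\subseteq\mathbb S^n_+$ is *rank-one generated* (ROG) if it is the convex hull of $\Gamma^n\cap\mathbb J$. This property governs exactness.

**Theorem 1.1** ([1, 2, 8]). *If $\mathbb J$ is ROG and $\eta(\mathbb J,Q,H)>-\infty$, then $\eta(\mathbb J,Q,H)=\eta(\Gamma^n\cap\mathbb J,Q,H)$. If $H$ is positive definite, this equality holds for every $Q$ if and only if $\mathbb J$ is ROG.*

### 1.1 A semi-infinite QCQP and its SDP relaxation

Write $B[x]=x^TBx$. For $\mathcal B\subseteq\mathbb S^n$, let
$$\mathbb J_+(\mathcal B)=\{X\in\mathbb S^n_+:\langle B,X\rangle\ge0\ (B\in\mathcal B)\},$$
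and let $\mathbb J_+(B)=\mathbb J_+(\{B\})$ and $\mathbb J_0(B)=\mathbb J_+(\{B,-B\})$. The quadratically constrained quadratic program (QCQP)
$$\inf\{Q[x]: B[x]\ge0\ (B\in\mathcal B),\ H[x]=1\}$$
has value $\eta(\Gamma^n\cap\mathbb J_+(\mathcal B),Q,H)$. Its SDP relaxation has value $\eta(\mathbb J_+(\mathcal B),Q,H)$.

We use two classical facts.

- The cones $\mathbb J_+(B)$ and $\mathbb J_0(B)$ are ROG for every $B$ [16].
- (S-lemma [14]) If $A$ takes a positive value and $B[x]\ge0$ whenever $A[x]\ge0$, then $B-\lambda A\in\mathbb S^n_+$ for some $\lambda\ge0$.

We regard nonzero vectors as points of the projective space $\mathbb P$ of $\mathbb R^n$, and define
$$N(B)=\{x\in\mathbb P:B[x]<0\},\qquad Z(B)=\{x\in\mathbb P:B[x]=0\},\qquad U=\bigcup_{B\in\mathcal B}N(B).$$
We call $N(B)$ the *hollow* of $B$, and the points outside $U$ *feasible*. For closed $S\subseteq\mathbb P$, the convex cone $\mathrm{CP}(S)$ generated by $\{xx^T:x\in S\}$ is closed. The cone $\mathbb J_+(\mathcal B)$ is ROG exactly when it equals $\mathrm{CP}(\mathbb P\setminus U)$.

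### 1.2 Non-intersecting constraints and earlier results

The main theorem of Arima, Kim and Kojima reads as follows.

**Theorem 1.2** ([3, Theorem 1.4]). *If $\mathcal B\subseteq\mathbb S^n$ satisfies condition* (B), *then $\mathbb J_+(\mathcal B)$ is ROG.*

**(B)** For all $A,B\in\mathcal B$, either $\mathbb J_0(B)\subseteq\mathbb J_+(A)$ or $\mathbb J_+(A)\subseteq\mathbb J_+(B)$.

They state it on any face of $\mathbb S^n_+$ that contains $\mathbb J_+(\mathcal B)$. This amounts to restricting all forms to a subspace of $\mathbb R^n$ [3, Section 3.1]. Our results can be applied after the same restriction, so we omit the face.

Theorem 1.2 unifies sufficient conditions from [1, 2, 7], and continues the study of hollows in [17]. Later papers add non-intersecting constraints to other exact problems [9], or couple several exact problems [10, 11]. These results also give sufficient conditions. Characterizations of the ROG property are available for two inequalities [1] and for systems of equations [4]; see also [6].

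Those characterizations do not decide the semi-infinite case, because the ROG property does not pass to subfamilies. In fact, every closed set $S$ is the feasible set of some family with a ROG cone, namely the family of all forms nonnegative on $S$. The question is therefore how large an exact family must be if its constraints do intersect.

### 1.3 Summary of main results

Every nonempty hollow is connected (Lemma 3.1), so it lies in a single connected component $U_i$ of $U$. Let $\mathcal B_i=\{B\in\mathcal B:\emptyset\ne N(B)\subseteq U_i\}$. We start with an elementary reduction.

**Theorem 1.3.** *For every $\mathcal B\subseteq\mathbb S^n$, the cone $\mathbb J_+(\mathcal B)$ is ROG if and only if every $\mathbb J_+(\mathcal B_i)$ is ROG.*

The "if" part contains Theorem 1.2 (Remark 3.2) and permits overlaps inside each $\mathcal B_i$. It is close to results of Joyce and Yang [7] on lifted convex hulls of intersections.

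Let $\overline{\mathcal B}$ be the closure of $\{B/\|B\|:B\in\mathcal B\setminus\mathbb S^n_+\}$. This compact family defines the same cone and the same set $U$ as $\mathcal B$. The *index* $\iota(B)$ is the larger of the numbers of positive and of negative eigenvalues of $B$. For example, an ellipsoid in $\mathbb R^p$ has index $p$. Let $\mathcal H^e$ denote $e$-dimensional Hausdorff measure. For integers $d,p\ge0$, consider the following conditions.

**(S)** There are $\bar x\in\mathbb R^n$ and $\delta>0$ such that $B[\bar x]\ge\delta$ for all $B\in\overline{\mathcal B}$.

**(H$_d$)** $\mathcal H^{d+1}(\overline{\mathcal B})=0$.

**(I$_p$)** $\iota(B)\ge p$ for all $B\in\overline{\mathcal B}\setminus\mathbb S^n_+$.

Condition (S) is the strong Slater condition of semi-infinite programming. Condition (H$_d$) holds whenever $\overline{\mathcal B}$ has Hausdorff dimension less than $d+1$. In particular, it holds if $\overline{\mathcal B}$ is covered by countably many Lipschitz images of subsets of $\mathbb R^d$. Our main result is the following.

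**Theorem 1.4.** *Let $\mathcal B\subseteq\mathbb S^n$ satisfy* (S), (H$_d$) *and* (I$_p$), *where*
$$p>d+3+2\log_2\max\{d,1\}.\tag{1}$$
*Then the following are equivalent.*

*(a) $\mathbb J_+(\mathcal B)$ is ROG.*

*(b) Every connected component of $U$ is the hollow of a single member of $\overline{\mathcal B}$.*

*(c) Some countable family $\mathcal A\subseteq\overline{\mathcal B}$ satisfies* (B) *and $\mathbb J_+(\mathcal A)=\mathbb J_+(\mathcal B)$.*

In this range, then, Theorem 1.2 accounts for every ROG cone. For $p\ge 2$, let $d^*(p)$ be the least $d$ for which (a) and (b) are inequivalent for some family satisfying (S), (H$_d$) and (I$_p$). Theorem 1.4 and Example 6.1 give
$$p-3-2\log_2p\ \le\ d^*(p)\ \le\ p.\tag{2}$$

When a constraint contributes a piece of the boundary, we obtain the exact threshold, with no assumption on the indices of the other constraints.

**Theorem 1.5.** *Let $\mathcal B$ satisfy* (S), *and let $\mathbb J_+(\mathcal B)$ be ROG. Let $A\in\mathcal B$ be indefinite with $\iota(A)=p\ge2$, and suppose that a nonempty relatively open subset of $Z(A)$ is feasible. If $\mathcal H^{p-1}(\overline{\mathcal B})=0$, then $\mathbb J_0(A)\subseteq\mathbb J_+(\mathcal B)$.*

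The hypothesis cannot be weakened to $\mathcal H^{p-1}(\overline{\mathcal B})<\infty$ (Example 6.2).

### 1.4 Outline of the paper

Section 2 applies Theorem 1.4 to moving ellipsoids. Sections 3, 4 and 5 prove Theorems 1.3, 1.4 and 1.5. Section 6 gives examples on the sharpness of the hypotheses, and Section 7 concludes.

## 2 An example illustrating Theorem 1.4

Let $T\subseteq\mathbb R^d$ be compact. Let $c(t)\in\mathbb R^p$ and positive definite $M(t)\in\mathbb S^p$ be Lipschitz functions of $t\in T$. We require $u\in\mathbb R^p$ to avoid all the ellipsoids
$$E(t)=\{u:M(t)[u-c(t)]<1\}\qquad(t\in T).$$
With $n=p+1$, the constraints are $B(t)[(u,\tau)]=M(t)[u-\tau c(t)]-\tau^2\ge0$.

The set $\overline{\mathcal B}$ is a Lipschitz image of $T$, so (H$_d$) holds. Every member has index $p$, and (S) holds at $\bar x=(e_1,0)$. Under (1), the cone is therefore ROG if and only if each component of $\bigcup_tE(t)$ is one of the ellipsoids. For connected $T$, this means that one ellipsoid contains all the others. This covers one-parameter motions in $\mathbb R^p$ for $p\ge5$, and families with up to $84$ parameters in $\mathbb R^{100}$.

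If the criterion fails, the usual relaxation with $H=\mathrm{diag}(0,\dots,0,1)$ has a gap. Indeed, separation gives a form $Q$ that is nonnegative on the feasible set, and an $X\in\mathbb J_+(\mathcal B)$ with $\langle Q,X\rangle<0$. After adding a small feasible rank-one matrix and scaling, we have $X_{nn}=1$.

Typically no single ellipsoid contributes an open piece of the boundary of the swept region. The proof of Theorem 1.4 has to recover a quadric from an envelope that is not known to be smooth.

## 3 On Theorem 1.3

### 3.1 Properties of hollows

**Lemma 3.1.** *Let $A,B\in\mathbb S^n$.*

*(i) $N(B)$ is connected or empty.*

*(ii) If $\langle A,X\rangle<0$ and $\langle B,X\rangle<0$ for some $X\in\mathbb S^n_+$, then $N(A)\cap N(B)\ne\emptyset$.*

*(iii) $N(B)\subseteq N(A)$ if and only if $\mathbb J_+(A)\subseteq\mathbb J_+(B)$.*

*Proof.* (i) Let $L$ be the sum of the negative eigenspaces of $B$. Shrinking the component orthogonal to $L$ moves any point of $N(B)$, within $N(B)$, to the connected projective space of $L$.

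(ii) The matrix $X$ lies in the ROG cone $\mathbb J_0(C)$, where $C=\langle B,X\rangle A-\langle A,X\rangle B$. Hence some $x$ has $C[x]=0$ and $A[x]<0$. Then $B[x]<0$ too.

(iii) This holds because both cones are ROG. ∎

### 3.2 Proof of Theorem 1.3

Suppose that $\mathbb J_+(\mathcal B_i)=\mathrm{CP}(\mathbb P\setminus U_i)$ for all $i$. Let $Q\notin\mathbb S^n_+$ be nonnegative on $\mathbb P\setminus U$. By Lemma 3.1(i), $N(Q)\subseteq U_i$ for some $i$. Thus $Q$ is nonnegative on $\mathbb J_+(\mathcal B_i)\supseteq\mathbb J_+(\mathcal B)$. By separation, $\mathbb J_+(\mathcal B)=\mathrm{CP}(\mathbb P\setminus U)$.

Conversely, let $\mathbb J_+(\mathcal B)$ be ROG, and suppose that $X\in\mathbb J_+(\mathcal B_i)\setminus\mathrm{CP}(\mathbb P\setminus U_i)$. There is a $Q$ with $\langle Q,X\rangle<0$ and $N(Q)\subseteq U_i$. By Lemma 3.1(ii), $X$ satisfies all constraints outside $\mathcal B_i$. Hence $X\in\mathrm{CP}(\mathbb P\setminus U)\subseteq\mathrm{CP}(\mathbb P\setminus U_i)$, a contradiction. ∎

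**Remark 3.2.** Under (B), Lemma 3.1 shows that any two hollows are nested or disjoint. Each $U_i$ is then the union of an increasing sequence of hollows $N(B_k)$ with $B_k\in\mathcal B_i$. Any $X\in\mathbb J_+(\mathcal B_i)$ is, for each $k$, a sum of at most $n(n+1)/2$ matrices $xx^T$ with $x\notin N(B_k)$. Passing to the limit, as in [3], gives $X\in\mathrm{CP}(\mathbb P\setminus U_i)$. Thus Theorem 1.3 implies Theorem 1.2.

## 4 On Theorem 1.4

In Sections 4.1–4.4 we assume that (S) holds and that $\mathbb J_+(\mathcal B)$ is ROG. In Sections 4.2–4.4 we also assume (H$_d$), (I$_p$) and (1).

The plan is as follows. The ROG property forces some constraint to touch the boundary of $U$ at both ends of each chord. Since the family is small, the curvatures at the two ends agree up to a form of rank at most $d$. A Clifford algebra argument shows that this form is zero. We then deduce that the boundary is a quadric.

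### 4.1 Chords and a rank bound

A *Slater point* is an $x$ with $B[x]>0$ for all $B\in\overline{\mathcal B}$. These points are feasible and form an open set. A *chord* is a connected component of $U\cap L$, where $L$ is a projective line containing a Slater point. It is an open arc with two distinct feasible end points.

**Lemma 4.1.** *Every chord on a line $L$ equals $N(B)\cap L$ for some $B\in\overline{\mathcal B}$.*

*Proof.* Write the chord as $\{sx+ty:s,t>0\}$. For $0<\epsilon<1$, let
$$X_\epsilon=xx^T+yy^T+\epsilon(xy^T+yx^T)\in\mathbb S^n_+.$$
In any decomposition $X_\epsilon=\sum_iz_iz_i^T$, we have $z_i=s_ix+t_iy$ and $\sum_is_it_i=\epsilon$. So some $z_i$ is infeasible, and $X_\epsilon\notin\mathbb J_+(\mathcal B)$. Choose $B_\epsilon\in\overline{\mathcal B}$ with
$$B_\epsilon[x]+B_\epsilon[y]+2\epsilon\,x^TB_\epsilon y<0.$$
The first two terms are nonnegative. Hence a limit point $B$ as $\epsilon\to0$ has $B[x]=B[y]=0$ and $x^TBy\le0$. The inequality is strict because $L$ contains a Slater point. ∎

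The next lemma is of Sard type. Differentiability on an arbitrary set $D$ means that a first-order expansion holds at each point along $D$.

**Lemma 4.2.** *Let $D\subseteq\mathbb R^k$, and let $\Psi:D\to\mathrm{Hom}(\mathbb S^n,\mathbb R^l)$ be differentiable on $D$. Let $\mathcal K\subseteq\mathbb S^n$ satisfy $\mathcal H^e(\mathcal K)=0$ for an integer $e\ge1$. Then, for almost every $\theta\in D$ and every $B\in\mathcal K$ with $\Psi(\theta)B=0$, the derivative of $\Psi(\cdot)B$ at $\theta$ has rank less than $e$.*

*Proof.* Consider a pair $(\theta,B)$ for which $\Psi(\theta)B=0$ and the rank is at least $e$. The derivative is injective on the span of some $e$ coordinate vectors. Let $\pi$ be the projection onto the other $k-e$ coordinates. For some integer $j$, we have $\|\Psi(\theta)\|\le j$ and
$$\|\theta'-\theta\|\le j\big(\|\Psi(\theta')B\|+\|\pi\theta'-\pi\theta\|\big)\qquad(\theta'\in D,\ \|\theta'-\theta\|\le1/j).$$
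Sort these pairs into countably many classes according to $\pi$, $j$, and a rational cube of diameter at most $1/j$ containing $\theta$.

For $(\theta,B)$ and $(\theta',B')$ in one class, $\|\Psi(\theta')B\|\le j\|B-B'\|$. So within a class, $\theta$ is a Lipschitz function of $(B,\pi\theta)\in\mathcal K\times\mathbb R^{k-e}$. This product is $\mathcal H^k$-null. Hence the points $\theta$ of each class form a null set. ∎

### 4.2 The boundary at the two ends of a chord

Put $m=n-2$ and $q=p-1-d$. By (1),
$$q\ge3,\qquad 2^q>4d^2.\tag{3}$$
Fix $z\in U$. Choose linear coordinates in $\mathbb R^n=\mathbb R^m\times\mathbb R\times\mathbb R$ such that $z=(0,0,1)$ and $\bar x=(0,1,0)$. A function is *semiconvex* if it becomes convex after adding a multiple of $\|\cdot\|^2$.

**Lemma 4.3.** *There are an open ball $E\subseteq\mathbb R^m$ about $0$ and functions $f<0<g$ on $E$, with $-f$ and $g$ semiconvex, such that $x(v)=(v,f(v),1)$ and $y(w)=(w,g(w),1)$ have the following properties.*

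*(i) For $w\in E$, the set $\{(w,s,1):f(w)<s<g(w)\}$ is a chord. In particular, $x(w)$ and $y(w)$ are feasible.*

*(ii) For $v,w\in E$, some $B\in\overline{\mathcal B}$ satisfies $B[x(v)]=B[y(w)]=0$ and $x(v)^TBy(w)<0$.*

*Proof.* Let $L_{a,b}$ be the line through $(a,0,1)$ and $(b,1,0)$. Choose $\epsilon>0$ such that, whenever $\|a\|,\|b\|,|s|\le\epsilon$,
$$(a+sb,s,1)\in U,\qquad B[(b,1,0)]\ge\delta/2\quad(B\in\overline{\mathcal B}).$$
The chord of $L_{a,b}$ through $(a,0,1)$ is then an interval $s_-<s<s_+$ containing $[-\epsilon,\epsilon]$. Its form $B$ from Lemma 4.1 satisfies
$$B[(a,0,1)]=B[(b,1,0)]\,s_-s_+\le-4\gamma,\qquad\gamma=\delta\epsilon^2/8.$$
Let $\mathcal K=\{B\in\overline{\mathcal B}:B[z]\le-3\gamma\}$. For all sufficiently small $a$ and $b$, this chord form belongs to $\mathcal K$, and every $B\in\mathcal K$ satisfies $B[(a,0,1)]\le-2\gamma$.

For $B\in\mathcal K$ and small $w$, the polynomial $s\mapsto B[(w,s,1)]$ has leading coefficient at least $\delta$ and constant term at most $-2\gamma$. Its roots $f_B(w)<0<g_B(w)$ are smooth, with second derivatives bounded uniformly in $B$. Set $f=\min_{\mathcal K}f_B$ and $g=\max_{\mathcal K}g_B$. Then $-f$ and $g$ are semiconvex. The interval in (i) lies in $U$ and contains the chord of $L_{w,0}$ through $(w,0,1)$, so it equals that chord.

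If $E$ is small enough, the line through $x(v)$ and $y(w)$ is $L_{a,b}$ with small $a,b$. Some member of $\mathcal K$ vanishes at $x(v)$. On this line it is convex in $s$ and negative at $s=0$, hence negative for $f(v)<s\le0$. Since $x(v)$ is feasible, $s_-=f(v)$. Likewise $s_+=g(w)$. Lemma 4.1 now gives (ii). ∎

By Alexandrov's theorem [15, Theorem 13.51], there is a Borel set $E_0\subseteq E$ of full measure on which $\nabla f$ and $\nabla g$ exist and are differentiable, with symmetric derivatives. For $v\in E_0$, let $R=(I_m,\,0,\,-v)\in\mathbb R^{m\times n}$ and
$$\nu(v)=\big(-\nabla f(v),\ 1,\ v^T\nabla f(v)-f(v)\big),\qquad F(v)=-R^T\nabla^2f(v)R.$$
Write $\partial$ for the Jacobian. Direct computation gives
$$\nu^Tx=0,\quad\nu^T\partial x=0,\quad\nu^T\bar x=1,\quad Fx=0,\quad\partial\nu=F\,\partial x,\quad\partial x^TF\,\partial x=-\nabla^2f.\tag{4}$$
The hyperplane $\nu^\perp$ is spanned by $x$ and the columns of $\partial x$. Define $\mu(w)$ and $G(w)$ from $g$ in the same way. For $(v,w)\in E_0^2$, put
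$$\alpha=\nu^Ty,\qquad\beta=\mu^Tx,\qquad W=\nu^\perp\cap\mu^\perp,\qquad\Omega=\Big(\frac F\alpha-\frac G\beta\Big)\Big|_W.$$
Here $\Omega$ is a symmetric bilinear form on $W$.

**Lemma 4.4.** *We have $\alpha\beta\ne0$ on $E_0^2$. For almost every $(v,w)$, $\operatorname{rank}\Omega\le d$, and $\ker\Omega$ contains a $q$-dimensional subspace on which $F$ is definite.*

*Proof.* Take $B$ from Lemma 4.3(ii). The functions $B[x(\cdot)]$ and $B[y(\cdot)]$ have minima at $v$ and $w$. Therefore
$$\Psi(v,w)B:=(\partial x^TBx,\ \partial y^TBy)=0.$$
Together with $B[x]=B[y]=0$, this gives $Bx=\lambda\nu$ and $By=\lambda'\mu$, where $\lambda\alpha=\lambda'\beta=x^TBy\ne0$. In particular, $\alpha\beta\ne0$.

By (4), the derivative of $\Psi(\cdot)B$ is block diagonal, with blocks $\partial x^T(B-\lambda F)\partial x$ and $\partial y^T(B-\lambda'G)\partial y$. The vector $x$ is in the kernel of $(B-\lambda F)|_{\nu^\perp}$, and $\nu^\perp=W\oplus\mathbb Rx$. The analogous statements hold for $y$. Hence the two blocks have the same ranks as
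$$P=(B-\lambda F)|_W,\qquad P'=(B-\lambda'G)|_W.$$
Lemma 4.2 gives $\operatorname{rank}P+\operatorname{rank}P'\le d$ almost everywhere. Since $(x^TBy)\,\Omega=P'-P$, we get $\operatorname{rank}\Omega\le d$.

The space $W$ is the $B$-orthogonal complement of $\mathrm{span}\{x,y\}$, on which $B$ has signature $(1,1)$. So $B$ is definite on a $(p-1)$-dimensional subspace of $W$. Its intersection with $\ker P\cap\ker P'$ has dimension at least $q$. This intersection lies in $\ker\Omega$, and $B=\lambda F$ on it. ∎

### 4.3 Vanishing of $\Omega$

We want to differentiate the condition $\operatorname{rank}\Omega\le d$, but $F$ and $G$ are only measurable. The following lemma supplies a substitute for their derivatives.

**Lemma 4.5.** *Let $j=(j_1,j_2):E_0\to\mathbb R^a\times\mathbb R^b$ be Borel, with $j_1$ differentiable on $E_0$. Up to a null set, $E_0$ is a countable union of sets $D$ of positive measure for which the real Zariski closure $V$ of $j(D)$ has the following properties.*

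*(i) A polynomial that is not identically zero on $V$ is nonzero at $j(v)$ for almost every $v\in D$.*

*(ii) For almost every $v\in D$ and every $h\in\mathbb R^m$, some smooth curve in $V$ passes through $j(v)$ with a velocity whose first component is $\partial j_1(v)h$.*

*Proof.* Among the positive-measure subsets of any given set of positive measure, choose $D$ so that the ideal of $j(D)$ is maximal under inclusion. This is possible because polynomial rings are Noetherian. Maximality gives (i). A maximal disjoint family of sets satisfying (i) is countable and covers almost all of $E_0$.

By (i), $V$ is irreducible. Let $\pi$ be the projection onto $\mathbb R^a$. The singular points of $V$ lie in a proper algebraic subset [5, Section 3.3]. So do the nonsingular points at which $\pi|_V$ has less than maximal rank, since this condition is expressed by minors. By (i), $j(v)$ avoids both sets for almost every $v\in D$.

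By the constant rank theorem, the rest of $V$ is covered by countably many open sets $O$ that $\pi$ maps submersively onto embedded manifolds $\pi(O)$. Almost every $v\in D$ belongs to, and is a density point of, some $D\cap j^{-1}(O)$. At such a point, the range of $\partial j_1(v)$ is tangent to $\pi(O)$. Lifting this tangent vector to $O$ gives (ii). ∎

Clifford modules arise from second fundamental forms in Landsberg's work on degenerate secant varieties [12]; see also Nash [13]. The last step of the next proof uses the same mechanism.

**Lemma 4.6.** *$\Omega=0$ for almost every $(v,w)$.*

*Proof.* For $k\in\mathbb R^n$, put
$$\phi=\frac1\alpha F\Big[k-\frac{\nu^Tk}{\alpha}y\Big],\qquad\psi=\frac1\beta G\Big[k-\frac{\mu^Tk}{\beta}x\Big],$$
and define $M\in\mathbb S^n$ by $M[k]=\phi-\psi$. By (4), $Mx=My=0$ and $M|_W=\Omega$. Thus $\operatorname{rank}M=\operatorname{rank}\Omega$ and $\ker\Omega\subseteq\ker M$. The entries of $\alpha^3\beta^3M$ are polynomials in $(x,\nu,F)$ and $(y,\mu,G)$.

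*Step 1: variations of constant rank.* Apply Lemma 4.5 to $((x,\nu),F)$ and to $((y,\mu),G)$. Consider one piece for each, say $D$ and $D'$, with closures $V$ and $V'$. Let $r$ be the maximal rank of $\alpha^3\beta^3M$ on $V\times V'$. Applying (i) to a nonzero minor, one variable at a time, gives $\operatorname{rank}M=r$ almost everywhere on $D\times D'$. Hence $r\le d$.

Suppose that $r\ge1$. Fix $(v,w)\in D\times D'$ at which the rank is $r$ and the conclusions of Lemmas 4.4 and 4.5(ii) hold.

Given $\xi\in W$, write $\xi=\partial x\,h+cx$. Take the curve $(x(s),\nu(s),F(s))$ in $V$ associated with $h$, and replace it by $(e^{cs}x(s),\nu(s),e^{-cs}F(s))$. This replacement only multiplies $M$ by $e^{-cs}$. Do the same in $V'$ for a given $\zeta\in W$, with parameter $t$. By (4), the derivatives at $0$ are
$$x_s=\xi,\quad\nu_s=F\xi,\qquad y_t=\zeta,\quad\mu_t=G\zeta.$$
The smooth matrix function $M(s,t)$ has constant rank $r$ near $(0,0)$.

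*Step 2: a mixed derivative.* Let $k\in\ker\Omega$. Since $\nu(0)^Tk=0$, at $s=0$ and for all small $t$ we have
$$\phi_s=\frac{F_s[k]}\alpha-\frac{F[k]\,\xi^TFy+2(\xi^TFk)(k^TFy)}{\alpha^2}.$$
At the origin, $\alpha_t=\nu^T\zeta=0$. So the unknown matrix $F_s$ drops out of the next derivative:
$$\phi_{st}=-\frac{F[k]\,\xi^TF\zeta+2(\xi^TFk)(\zeta^TFk)}{\alpha^2}.$$
The same formula holds for $\psi_{st}$, with $G,\beta$ in place of $F,\alpha$. Since $u^TFk/\alpha=u^TGk/\beta$ for all $u\in W$, subtraction gives
$$M_{st}[k]=-\frac{F[k]}\alpha\,\Omega(\xi,\zeta).$$

Because the rank is constant, $k$ extends to a smooth $k(s,t)\in\ker M(s,t)$. Differentiating $Mk=0$ gives
$$Mk_s=-M_sk,\qquad Mk_t=-M_tk,\qquad M_{st}[k]=2k_s^TMk_t.$$
Let $M^+$ be the pseudoinverse of $M(0,0)$. We conclude that
$$F[k]\,\Omega(\xi,\zeta)=-2\alpha\,(M_sk)^TM^+(M_tk)\qquad(k\in\ker\Omega).\tag{5}$$
Here $M_s$ depends only on the curve chosen for $\xi$, and $M_t$ only on the curve chosen for $\zeta$.

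*Step 3: a Clifford module.* Choose $\xi_1,\dots,\xi_r,\zeta_1,\dots,\zeta_r\in W$ such that the matrix $(\Omega(\xi_i,\zeta_l))$ is $I_r$, and fix a curve for each. Since $M^+$ factors through $\mathbb R^r$, equation (5) yields $r\times r$ matrices $a(k)$ and $b(k)$, linear in $k$, with
$$a(k)b(k)=F[k]\,I_r.$$
Restrict $k$ to the $q$-dimensional subspace of Lemma 4.4. There $F[k]\ne0$ for $k\ne0$, so $b(k)a(k)=F[k]I_r$ as well. After changing the sign of $a$ if necessary,
$$\begin{pmatrix}0&a(k)\\b(k)&0\end{pmatrix}^2=|F[k]|\,I_{2r}.$$
An orthonormal basis for $|F|$ gives $q$ pairwise anticommuting involutions of order $2r$. The matrix $\mathrm{diag}(I_r,-I_r)$ is one more.

Take $q$ or $q+1$ of them, whichever number is even. Each nonempty product of distinct generators anticommutes with some generator, so it has trace zero. It follows that the products indexed by subsets of the generators are linearly independent. Hence $2^q\le4r^2\le4d^2$, contrary to (3). Therefore $r=0$ for every pair of pieces. ∎

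### 4.4 Recovering a quadric

Equality of second derivatives almost everywhere cannot simply be integrated, since $\nabla f$ and $\nabla g$ need not be absolutely continuous. We compare four boundary points instead.

**Lemma 4.7.** *There is an $A\in\mathbb S^n$ such that $A[(w,s,1)]=(s-f(w))(s-g(w))$ for all $w\in E$ and $s\in\mathbb R$.*

*Proof.* Call a pair $(v,w)$ *good* if the conclusions of Lemmas 4.4 and 4.6 hold there. Put $\rho=\alpha/\beta$.

Suppose that the four pairs $(v_i,w_l)$, $i,l\in\{0,1\}$, are good. Since $q\ge3$, the subspace of Lemma 4.4 for $(v_0,w_0)$ contains a vector $k\ne0$ orthogonal to $\nu(v_1)$ and $\mu(w_1)$. This vector lies in all four spaces $W$, so
$$F(v_i)[k]=\rho(v_i,w_l)\,G(w_l)[k]\qquad(i,l\in\{0,1\}).$$
As $F(v_0)[k]\ne0$, all these numbers are nonzero. Therefore
$$\rho(v_0,w_0)\rho(v_1,w_1)=\rho(v_0,w_1)\rho(v_1,w_0).$$
By Fubini's theorem, we can fix $(v_0,w_0)$ so that this holds for almost every $(v_1,w_1)$. Thus there are nowhere-zero functions $c$ and $c'$ such that
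$$c(v)\,\nu(v)^Ty(w)=c'(w)\,\mu(w)^Tx(v)\quad\text{for almost every }(v,w).\tag{6}$$

At good pairs $F$ and $G$ are nonzero, so $f$ and $g$ are not affine. Hence the vectors $y(w)$, with $w$ in any set of full measure, span $\mathbb R^n$. The same is true of the vectors $x(v)$.

Choose a basis $y(w^1),\dots,y(w^n)$ such that (6) holds at each $w^l$ for almost every $v$. Define a matrix $Y$ by $Y^Ty(w^l)=c'(w^l)\mu(w^l)$. Then (6) gives first $Yx=c\nu$ and then $Y^Ty=c'\mu$, almost everywhere. By (4) and continuity, the form $A=Y+Y^T$ vanishes at $x(w)$ and $y(w)$ for all $w\in E$.

We check that $A\ne0$. On the set where $Yx=c\nu$, the function $c=\bar x^TYx$ is differentiable. Differentiating $Yx=c\nu$ and using (4) gives $\partial x^TY\partial x=-c\nabla^2f$. This matrix is symmetric and almost everywhere nonzero, so $A\ne0$.

The polynomial $s\mapsto A[(w,s,1)]$ has the distinct roots $f(w)$ and $g(w)$. It therefore equals $A[\bar x](s-f(w))(s-g(w))$. Since $A\ne0$, we have $A[\bar x]\ne0$, and we divide by this number. ∎

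### 4.5 Proof of Theorem 1.4

**(a) ⇒ (b).** By Lemmas 4.3 and 4.7, each $z\in U$ has a form $A_z$, with $A_z[\bar x]=1$, that has the following property. For all $z'$ near $z$, the chord through $z'$ on the line $L$ joining $z'$ and $\bar x$ is $N(A_z)\cap L$.

This property determines $A_z$ on an open set, so $A_z$ is unique and locally constant in $z$. It thus equals a fixed form $A$ on a component $U_i$, and $U_i\subseteq N(A)$.

Let $z_k\in U_i$ converge to $z\in N(A)$. Let $B_k$ be the form from Lemma 4.1 for the chord through $z_k$ on the line joining $z_k$ and $\bar x$. On that line $B_k=B_k[\bar x]A$, so $B_k[z_k]\le\delta A[z_k]$. A limit point of $(B_k)$ is negative at $z$. Hence $z\in U$, and so $z\in U_i$. Thus $U_i$ is open and closed in the connected set $N(A)$, and $U_i=N(A)$.

It remains to find a positive multiple of $A$ in $\overline{\mathcal B}$. The form $A$ is indefinite, so $Z(A)$ is the boundary of $U_i$ and is feasible. Since $\mathbb J_0(A)$ and $\mathbb J_+(\mathcal B)$ are ROG,
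$$\mathbb J_0(A)\subseteq\mathbb J_+(\mathcal B)\subseteq\mathbb J_+(A).$$
Take a positive definite $X\in\mathbb J_0(A)$. For small $\epsilon>0$, the matrix $X-\epsilon A$ is positive definite and lies outside $\mathbb J_+(\mathcal B)$. By compactness, some $B\in\overline{\mathcal B}$ has $\langle B,X\rangle=0$. This $B$ is nonnegative near $X$ in the hyperplane $A^\perp$, so it vanishes on that hyperplane. Hence $B=B[\bar x]A$.

**(b) ⇒ (c).** Let $\mathcal A$ contain one form for each of the countably many components. By Lemma 3.1(i) and (iii), $\mathbb J_+(\mathcal A)=\mathbb J_+(\mathcal B)$. Each $A\in\mathcal A$ is indefinite by (S), so $Z(A)$ is the boundary of a component and is feasible. Hence $\mathbb J_0(A)\subseteq\mathbb J_+(\mathcal A)$, which gives (B).

**(c) ⇒ (a).** This is Theorem 1.2. ∎

## 5 On Theorem 1.5

Assume the hypotheses of Theorem 1.5. Let $Z^\circ=\{x\in Z(A):Ax\ne0\}$. Diagonalizing $A$ shows that this manifold is dense in $Z(A)$, and that it is connected because $p\ge2$. Let $O\ne\emptyset$ be the interior, relative to $Z^\circ$, of its feasible part.

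### 5.1 Constraints that touch a quadric

**Lemma 5.1.** *For almost every $x\in O$, each $B\in\overline{\mathcal B}$ with $B[x]=0$ belongs to $\mathbb RA+\mathbb S^n_+$.*

*Proof.* Since $B\ge0$ on $O$, we have $Bx=\lambda Ax$ for some $\lambda$. Put $C=B-\lambda A$, so that $Cx=0$. Choose $y$ with $A[y]=0$ and $x^TAy=1$. Let $W$ be the $A$-orthogonal complement of $\mathrm{span}\{x,y\}$.

In a smooth local parametrization of $O$, the map $\partial x^TBx$ vanishes at our point and has derivative $\partial x^TC\,\partial x$ there. By Lemma 4.2, $\operatorname{rank}C|_W\le p-2$ for almost every $x$ and every such $B$. The form $A$ is definite on a $(p-1)$-dimensional subspace of $W$. Hence some $k\in\ker(C|_W)$ has $A[k]\ne0$.

For small $w\in W$, the point $x+w-\frac12A[w]y$ lies in $O$, so $C$ is nonnegative there. Take $w=\epsilon k+\epsilon^2u$ with $u\in W$. This gives
$$-\epsilon^3A[k+\epsilon u]\,k^TCy+\epsilon^4\,C\big[u-\tfrac12A[k+\epsilon u]\,y\big]\ge0$$
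for small $\epsilon$ of either sign. Therefore $k^TCy=0$, and then $C[u-\frac12A[k]y]\ge0$ for every $u\in W$. By scaling and continuity, $C\ge0$ on $W\oplus\mathbb Ry$. Since $Cx=0$, we get $C\in\mathbb S^n_+$. ∎

### 5.2 Proof of Theorem 1.5

Every Slater point $v$ has $A[v]>0$. It defines the $A$-preserving reflection
$$\sigma_vx=x-\frac{2x^TAv}{A[v]}\,v.$$

Let $x$ satisfy the conclusion of Lemma 5.1. We claim that $\sigma_vx$ is feasible. This is clear if $x^TAv=0$. Otherwise, the line through $x$ and $v$ meets $N(A)$ in an arc with end points $x$ and $\sigma_vx$. This arc lies in a chord that has $x$ as an end point. The form of that chord from Lemma 4.1 belongs to $\mathbb RA+\mathbb S^n_+$, so it is nonnegative at $\sigma_vx$. Thus $\sigma_vx$ is the other end point, which proves the claim.

By density, $\sigma_v(O)$ is feasible. It is also open, so $\sigma_v(O)\subseteq O$. Hence the closure $\overline O$ of $O$ in $Z^\circ$ is invariant under all these reflections.

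Let $x\in\overline O$, and choose a Slater point $v$ with $x^TAv\ne0$. For any vector $x'\in Z^\circ$ near $\sigma_vx$, the vector $v'=x-x'$ is a Slater point, and $\sigma_{v'}x=x'$. So $\overline O$ is a neighborhood of $\sigma_vx$. Applying $\sigma_v$ shows that it is also a neighborhood of $x$.

By connectedness, $\overline O=Z^\circ$. Thus $Z(A)$ is feasible, and $\mathbb J_0(A)=\mathrm{CP}(Z(A))\subseteq\mathbb J_+(\mathcal B)$. ∎

## 6 Examples

**Example 6.1 (Theorem 1.4 fails for $d=p$).** Let $p\ge2$ and $n=p+1$. For $x=(w,s,\tau)\in\mathbb R^{p-1}\times\mathbb R\times\mathbb R$, let
$$A_\pm[x]=\|w\|^2+(s\mp\tau)^2-2\tau^2.$$
The set $\Lambda=N(A_+)\cap N(A_-)$ is a lens in the chart $\tau=1$. The forms that are nonnegative outside $\Lambda$ make up a pointed closed convex cone $\mathcal P$. Let $\mathcal B$ consist of the generators of its extreme rays that are not positive semidefinite. Then $\mathbb J_+(\mathcal B)=\mathcal P^*=\mathrm{CP}(\mathbb P\setminus\Lambda)$. So (a) holds and $U=\Lambda$.

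*Condition* (I$_p$). Each $B\in\mathcal P\setminus\mathbb S^n_+$ has a nonempty bounded hollow, which must be an ellipsoid. So (I$_p$) holds. Since $\Lambda$ is not an ellipsoid, (b) fails.

*Condition* (H$_p$). Let $B\in\mathcal B$. The S-lemma gives
$$B=\lambda_+A_++P_+=\lambda_-A_-+P_-,\qquad\lambda_\pm>0,\quad P_\pm\in\mathbb S^n_+.$$
If a vector $\ell\ne0$ were in the ranges of both $P_+$ and $P_-$, then $B\pm\epsilon\ell\ell^T\in\mathcal P$ for small $\epsilon$, contradicting extremality. Hence $P_+-P_-$ has signature $(\operatorname{rank}P_+,\operatorname{rank}P_-)$. On the other hand,
$$(P_+-P_-)[x]=(\lambda_--\lambda_+)(\|w\|^2+s^2-\tau^2)+2(\lambda_-+\lambda_+)s\tau$$
has exactly one positive or exactly one negative eigenvalue. So $B$ is a positive multiple of $A_\sigma+\ell\ell^T$ for a sign $\sigma$ and a vector $\ell$.

For fixed $\sigma$, the set of such $\ell$ is semialgebraic. By extremality, it meets each ray at most once, so its dimension is at most $n-1=p$. Semialgebraic images and closures do not increase dimension [5, Section 2.8]. Thus (H$_p$) holds.

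*Condition* (S). Suppose that (S) fails at $\bar x=(0,1,0)$. Since $A_\sigma[\bar x]=1$, there are forms $B_k=A_\sigma+\ell_k\ell_k^T\in\mathcal B$ with $\|\ell_k\|\to\infty$ and $\ell_k/\|\ell_k\|\to\ell$, where $\ell^T\bar x=0$.

Each $B_k$ is negative at some $x_k=(w_k,s_k,1)\in\Lambda$, so $(\ell_k^Tx_k)^2\le2$. In the limit, $\ell$ is orthogonal to a whole line $\{(w,s,1):s\in\mathbb R\}$ with $\|w\|\le1$. At the point $(w,3\sigma/2,1)$ of this line, $A_\sigma<0<A_{-\sigma}$. For large $k$, the same inequalities hold at its orthogonal projection onto $\ell_k^\perp$. Then $B_k$ is negative outside $\Lambda$, a contradiction.

This proves the upper bound in (2). Moreover, Theorem 1.3 lets us combine such families for any collection of disjoint lenses. The resulting cones are ROG, but no family defining them satisfies (B). Indeed, by Remark 3.2 a lens would otherwise be an increasing union of ellipsoids, and hence an ellipsoid.

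**Example 6.2 (Theorem 1.5 is sharp).** For $x=(u,\tau)\in\mathbb R^p\times\mathbb R$ with $p\ge2$, let $\mathcal B$ consist of
$$A[x]=\tau^2-\|u\|^2\qquad\text{and}\qquad B_c[x]=u_1(\tau-c^Tu)\quad(\|c\|=1).$$
This is the relaxation of a half ball by second-order cone cuts. Sturm and Zhang [16] proved that its cone is ROG; see also [1, Section 3]. Condition (S) holds at $(e_1/2,1)$, and $\mathcal H^{p-1}(\overline{\mathcal B})<\infty$. Only half of $Z(A)$ is feasible, so the conclusion of Theorem 1.5 fails. By that theorem, no ROG description of the half ball that satisfies (S) has smaller dimension than this one.

**Example 6.3 (condition (S) cannot be dropped from Theorem 1.4).** Let $n\ge7$, and take $n(n+1)/2$ generic vectors $x_i\in\mathbb R^n$. The matrices $x_ix_i^T$ form a basis of $\mathbb S^n$. Let $\mathcal B$ be the dual basis. Its members are nonsingular, so (H$_0$), (I$_4$) and (1) hold. The cone $\mathbb J_+(\mathcal B)$ is generated by the $x_ix_i^T$, so it is ROG. But $U$ is the complement of a finite set, and (b) fails.

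## 7 Concluding remarks

Under (S), an exact SDP relaxation with constraints of index at least $p$ has only two possible sources. Either the constraints are non-intersecting up to redundancy, as in Theorem 1.2, or the family has Hausdorff dimension at least $p-O(\log p)$. The second case does occur in dimension at most $p$. By Theorem 1.3, the hypotheses can also be checked for each block $\mathcal B_i$ separately.

We have not closed the logarithmic gap in (2). The logarithm enters only through the Clifford bound in Lemma 4.6, and it is absent in the setting of Theorem 1.5. Our results concern inequalities in the matrix variable $X$ itself, and they do not exclude smaller formulations with auxiliary variables.
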